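# Robustness Implies Generalization with Logarithmically Many Labels via Log-Sobolev Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for robust algorithms depend on the number of small cells that the data occupy, which is typically exponential in the dimension $d$. This paper proves that the cells need not be small: it is enough that each satisfies a logarithmic Sobolev inequality. If the input distribution is close to a mixture of $T$ such components, then, with the help of unlabeled data, $O(T\ln d)$ training labels determine the risk of any $\ell_p$-robust predictor to a fixed accuracy, for every $p>2$. The same number of labels suffices to compete with the best robust predictor, and this order is optimal. The main technical result is that $\ell_p$-Lipschitz functions have metric entropy $O(\ln d)$ under every log-Sobolev distribution. It assumes no independence, log-concavity, curvature bound or latent model, and it holds even though the junta theorems of Friedgut and Austin fail at this level of generality.

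## 1. Introduction

A predictor is robust if its output changes little when its input is perturbed. Xu & Mannor (2012) built a theory of generalization on this idea.

**Definition 1.** An algorithm $\mathcal A$ is $(K,\epsilon(\cdot))$-robust if the sample space has a fixed partition into $K$ cells such that, for every training set $S$, the loss of $\mathcal A_S$ at each training point is within $\epsilon(S)$ of its loss anywhere in the same cell.

They bounded the generalization gap by $\epsilon(S)+O(\sqrt{K/n})$ and asked how to reduce the dependence on $K$. Kawaguchi et al. (2022) replaced $K$ by $|\mathcal T_S|\ln K$, where $\mathcal T_S$ is the set of cells that contain a training point. They also proposed using unlabeled data to choose the cells. Than et al. (2024) refined the robustness term. Cohen et al. (2020) and Maurer (2022) give related empirical bounds for discrete distributions and metric spaces.

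These bounds are informative only when training points share cells. Consider the $\ell_\infty$ grid of side $0.1$ used in the experiments of Kawaguchi et al. For uniform data on $[0,1]^d$, the probability that $|\mathcal T_S|<n$ is at most $n^2/10^d$. The question behind this line of work therefore remains: what does robustness give when the data are truly high-dimensional?

One case is understood. Extending a theorem of Friedgut (1998), Austin (2016) showed that $\ell_\infty$-Lipschitz functions of independent, suitably connected coordinates are close to *juntas*, that is, functions of boundedly many coordinates. He asked which non-product measures admit an analogue. The known extensions of this and related results use a product structure (Bouyrie, 2017), a commutation or curvature condition (Cordero-Erausquin & Ledoux, 2012), or a dependence graph of bounded degree (Koehler et al., 2023).

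We show that a single functional inequality suffices. Our contributions are as follows.

1. In Section 3.1, we give a two-sided, data-dependent bound that is valid for every distribution and every algorithm. With enough unlabeled data, its complexity term is $O(T_\mu\ln d)$, where $T_\mu$ counts log-Sobolev components of the input distribution. In the example above, $T_\mu=1$.
2. In Section 3.2, we prove the underlying entropy bound. Under a log-Sobolev inequality, Lipschitz functions have logarithmic entropy for every $p>2$, and at most polynomial entropy for $p=2$.
3. In Section 3.3, we show that $T\ln d$ labels are necessary, that robust functions need not be close to juntas, and that unlabeled data cannot be dispensed with. We also show that the Poincaré inequality and sub-Gaussian concentration together cannot replace the log-Sobolev inequality.

## 2. Preliminaries

### 2.1 Notation

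We write $|\cdot|$ for the Euclidean norm, $[d]=\{1,\dots,d\}$, and $\operatorname{clip}$ for the projection onto $[0,1]$. For $J\subseteq[d]$, the symbols $x_J$ and $\nabla_J$ refer to the coordinates in $J$. For $p\in[2,\infty]$ and $L>0$, let
$$\mathcal L=\{h:\mathbb R^d\to[0,1]\ :\ |h(x)-h(x')|\le L\|x-x'\|_p\ \text{ for all }x,x'\}.$$
A set is $\varepsilon$-separated if all pairwise distances are at least $\varepsilon$. We denote by $\mathcal M(\varepsilon,\mu)$ the largest size of an $\varepsilon$-separated subset of $\mathcal L$ in $L^2(\mu)$. Finally,
$$W(\mu,\nu)=\inf \mathbb E\min\{1,L\|X-X'\|_p\},$$
where the infimum runs over couplings of $X\sim\mu$ and $X'\sim\nu$.

### 2.2 Problem Setting and Background

The training set $S$ consists of $n$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim\mu$ on $\mathbb R^d$. Nothing is assumed about the labels. Predictors are measurable maps into $[0,1]$, and the loss $\ell(t,y)\in[0,1]$ is 1-Lipschitz in $t$. We write $R(h)=\mathbb E\,\ell(h(x),y)$ for the risk and $R_S(h)$ for the training loss.

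**Proposition 1** (Kawaguchi et al., 2022). If $\mathcal A$ is $(K,\epsilon(\cdot))$-robust, then with probability at least $1-\delta$,
$$R(\mathcal A_S)\le R_S(\mathcal A_S)+\epsilon(S)+O\Big(\sqrt{|\mathcal T_S|\ln(2K/\delta)/n}\Big).$$

In applications, Definition 1 is usually derived from a Lipschitz or margin condition. We work with that stronger condition directly, and measure the lack of robustness of $h$ by
$$\eta(h)=\inf_{g\in\mathcal L}\|h-g\|_{L^1(\mu)}.$$
Section 4.1 bounds $\eta$ by the usual adversarial instability.

**Definition 2.** A distribution $\mu$ satisfies $\mathrm{LSI}(\sigma)$ if every bounded smooth $f$ with bounded gradient obeys
$$\operatorname{Ent}_\mu(f^2):=\mathbb E f^2\ln f^2-\mathbb Ef^2\ln\mathbb Ef^2\le2\sigma^2\,\mathbb E|\nabla f|^2 .$$

This is the standard sufficient condition for the concentration assumed in the law of robustness of Bubeck & Sellke (2021). Point masses satisfy it, so the following number is finite for every distribution.

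**Definition 3.** Given $\sigma$ and $\varepsilon$, let $T_\mu$ be the least $T$ such that $W(\mu,\nu)\le\varepsilon$ for some mixture $\nu$ of $T$ distributions satisfying $\mathrm{LSI}(\sigma)$.

If the cells of a partition have $\ell_p$-diameter at most $\varepsilon/(2L)$ and the occupied cells carry mass at least $1-\varepsilon/2$, then $T_\mu\le|\mathcal T_S|$.

## 3. Main Theorems

Unless stated otherwise, $p>2$ and $0<\varepsilon<1$. Put $\gamma=p/(p-2)$, with $\gamma=1$ for $p=\infty$, and
$$\Gamma=\exp\Big(\big(42\max\{1,\sigma L\}/\varepsilon\big)^{2\gamma+6}\Big).$$
This constant does not depend on $d$. All proofs are in the appendices.

### 3.1 Algorithmic Robustness

We use two unlabeled samples $U$ and $U'$ from $\mu$, independent of each other and of $S$, with $|U'|=n$. Let $\mu_U$ be the empirical distribution of $U$.

Let $\mathcal G\subseteq\mathcal L$ be a $6\varepsilon$-separated $6\varepsilon$-cover of $\mathcal L$ in $L^1(\mu_U)$. It is obtained by greedy selection from a fixed sequence that is dense in $\mathcal L$ for pointwise convergence. After training, we find the member of $\mathcal G$ nearest to the trained predictor:
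$$\hat\epsilon(S)=\min_{g\in\mathcal G}\frac1n\sum_{x\in U'}|\mathcal A_S(x)-g(x)|,\qquad g_S=\text{a minimizer}.$$

**Theorem 1.** For every distribution, every algorithm $\mathcal A$ and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$:
$$|R(\mathcal A_S)-R_S(g_S)|\le\hat\epsilon(S)+2\Delta,\qquad\text{where }\Delta=\sqrt{\frac{\ln(4|\mathcal G|/\delta)}{2n}}. \tag{1}$$
On the same event, if $W(\mu_U,\mu)\le\varepsilon$, then for every $\sigma>0$,
$$\ln|\mathcal G|\le\Gamma\,T_\mu\ln(d+1)\qquad\text{and}\qquad\hat\epsilon(S)\le\eta(\mathcal A_S)+8\varepsilon+\Delta. \tag{2}$$
In that case a minimizer $\hat g$ of $R_S$ over $\mathcal G$ also satisfies $R(\hat g)\le\inf_{h\in\mathcal L}R(h)+8\varepsilon+2\Delta$.

Combining (1) and (2) gives the counterpart of Proposition 1:
$$|R(\mathcal A_S)-R_S(g_S)|\le\eta(\mathcal A_S)+8\varepsilon+3\sqrt{\frac{\Gamma\,T_\mu\ln(d+1)+\ln(4/\delta)}{2n}}.$$

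The estimate $R_S(g_S)$ and the error bar in (1) are observable. They use no held-out labels, no bound on the size of the model, and no knowledge of $\sigma$ or $T_\mu$. The condition $W(\mu_U,\mu)\le\varepsilon$ holds with probability tending to one as $|U|\to\infty$. If $\mu$ is known, it can replace $\mu_U$.

Learning through a cover and comparing predictors on unlabeled data are established ideas (Benedek & Itai, 1991; Buescher & Kumar, 1996; Kääriäinen, 2005). The new part is the bound on $|\mathcal G|$.

### 3.2 Entropy Bounds for Log-Sobolev Distributions

**Theorem 2.** Let $\mu$ be any distribution on $\mathbb R^d$ satisfying $\mathrm{LSI}(\sigma)$. If $p>2$, then
$$\ln\mathcal M(\varepsilon,\mu)\le\Gamma\ln(d+1).$$
If $p=2$, then $\ln\mathcal M(\varepsilon,\mu)\le(d\Lambda)^{C\Lambda^2}$, where $\Lambda=21\max\{1,\sigma L\}/\varepsilon$ and $C$ is absolute.

The change at $p=2$ is real. Bizeul & Klartag (2025) showed that Euclidean Lipschitz functions have entropy $d^{\Theta(1/\varepsilon^2)}$ under the Gaussian measure. Their upper bound relies on polynomial approximation, which Theorem 2 does not assume.

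One step of the proof also yields an inequality in the spirit of Kahn, Kalai & Linial (1988).

**Corollary 1.** Let $d\ge2$, let $\mu$ satisfy $\mathrm{LSI}(\sigma)$, and let $F:\mathbb R^d\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|_\infty$. If a transitive group of coordinate permutations preserves both $\mu$ and $F$, then $\operatorname{Var}_\mu F\le16\sigma^2/(\ln d)^{1/3}$.

### 3.3 Lower Bounds

Here labels are binary, $\ell(t,y)=|t-y|$, and excess risk is measured against $\inf_{\mathcal L}R$.

**Theorem 3.** The following statements hold for every $p>2$.

**(a) The number of labels is optimal.** Let $L=1$, $d>10^4$ and $T\ge1$. There is a mixture $\mu$ of $T$ distributions satisfying $\mathrm{LSI}(1)$ such that every learner that knows $\mu$ and receives $n\le\frac T{20}\log_2(d-1)$ labeled examples has expected excess risk at least $0.3$ for some labeling.

**(b) Juntas fail and unlabeled data are needed.** Let $L=4$, let $d=5m$, and let $\sigma$ be a suitable absolute constant. There are $\mu$ satisfying $\mathrm{LSI}(\sigma)$ and $h\in\mathcal L$ such that $h$ is at $L^2(\mu)$-distance at least $8^{-1/2}$ from every function of fewer than $m$ coordinates. Moreover, a learner with expected excess risk at most $1/4$ whenever the input distribution satisfies $\mathrm{LSI}(\sigma)$ needs $d^{1-o(1)}$ examples, counting labeled and unlabeled ones together.

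**(c) The loss $R_S(g_S)$ cannot be replaced by $R_S(\mathcal A_S)$.** For uniform inputs on $[0,1]^d$ and $L=4$, some algorithm with outputs in $\mathcal L$ has training loss zero and risk at least $1-n2^{-d}$.

**(d) Concentration is not enough.** For $L=1$, some $\mu$ satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2$, has support of diameter at most $\sqrt2$, and has $\ln\mathcal M(1/8,\mu)\ge d/8$.

**(e) The constant must be exponential.** For the standard Gaussian, $L=1$ and $d\ge7$, we have $\ln\mathcal M(c/\sqrt{\ln d},\mu)\ge d/8$ for an absolute $c>0$.

By Theorem 1 and part (b), unlabeled data reduce the number of labels exponentially, from at least $d^{1-o(1)}$ to $O(\ln d)$.

### 3.4 Discussion and Extensions

#### 3.4.1 Proof Ideas and Challenges

Earlier arguments smooth a function with a Markov semigroup and commute the semigroup with partial derivatives. A log-Sobolev inequality provides no such commutation. Moreover, by Theorem 3(b), their conclusion is false in our setting. Our proof uses the inequality three times, for different purposes.

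First, we smooth by the inf-sup convolution of Lasry & Lions (1986), which does not involve $\mu$. It keeps the gradient nearly sparse and makes it Lipschitz. Applying the inequality to thresholded partial derivatives shows that the gradient is small outside a bounded set $J$ of coordinates.

The function can still depend strongly on the other coordinates. The second step therefore treats all functions with the same $J$ together. We construct one noisy observation of $X$ that predicts most of them and has bounded mutual information with $X$. Bounding mutual information by Fisher information in this way is familiar from Bayesian Cramér–Rao inequalities (Aras et al., 2019).

Third, hypercontractivity places such functions near a subspace of bounded dimension. This adapts the mixing argument of Diaconis & Saloff-Coste (1996). The last two steps are related to the links between expansion of small sets and the number of small eigenvalues (Arora et al., 2010; Miclo, 2015).

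#### 3.4.2 Adaptive Partitions without Unlabeled Data

Under one more condition, the cover can be fixed in advance. Each robust predictor is then nearly constant, on average, on a partition of its own whose size is independent of $d$.

**Proposition 2.** Let $\mu$ have a density on $[0,1]^d$ and satisfy $\mathrm{LSI}(\sigma)$. Suppose that $\mu$ conditioned on any axis-parallel box of positive mass satisfies $\operatorname{Var}f\le\sigma^2\mathbb E|\nabla f|^2$. Then $\mathcal L$ has an $\varepsilon$-cover $\mathcal G$ in $L^2(\mu)$ that depends only on $(d,p,L,\sigma,\varepsilon)$, with
$$\ln|\mathcal G|\le\Gamma\ln(d+1)+C'.$$
Each member of $\mathcal G$ is constant on the cells of a grid with at most $C'$ cells, and $C'$ is independent of $d$.

## 4. Examples

### 4.1 Robust Algorithms

**Example 1 (Lipschitz models).** The lasso predictor $\operatorname{clip}(w^\top x)$ has $\eta=0$ for $p=\infty$ and $L\ge\|w\|_1$. Its logarithmic dependence on $d$ is classical. Theorem 1 gives the same dependence for all $\ell_\infty$-Lipschitz models, including the networks of Zhang et al. (2021) with any width and depth.

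**Example 2 (Adversarially robust models).** For any predictor $h$, the function $g(x)=\inf_{x'}\{h(x')+L\|x-x'\|_p\}$ belongs to $\mathcal L$. Points $x'$ at distance more than $1/L$ do not lower this infimum below $h(x)$. Hence
$$\eta(h)\le\mathbb E\sup_{\|x'-X\|_p\le1/L}|h(x')-h(X)|.$$
For a binary classifier, the right side is the probability that an attack of radius $1/L$ can change the prediction.

### 4.2 Theoretical Comparisons

**Example 3 (Full-dimensional data).** We have $T_\mu=1$, with $\sigma$ independent of $d$, for products of a fixed Beta law, for uniformly strongly log-concave laws, and for their bounded perturbations. The same holds for their images under maps with bounded Euclidean Lipschitz constant, whatever the latent dimension. A mixture of five Gaussians with covariances at most $\sigma^2I$ has $T_\mu\le5$.

**Example 4 (Noisy low-dimensional data).** Let $X=Z+\xi$. Suppose that $Z$ lies in $T$ cells of diameter at most $\varepsilon/L$, and that $\xi$ is independent of $Z$ and satisfies $\mathrm{LSI}(\sigma)$. Moving $Z$ to a representative of its cell shows that $T_\mu\le T$. The lasso comparison of Kawaguchi et al. requires noise small enough to keep points in their cells. Here the noise may have constant variance in every coordinate, and the complexity term remains $O(T\ln d)$.

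## 5. Conclusion

In robustness bounds, occupied cells can be replaced by log-Sobolev components. Each component costs $O(\ln d)$ labels, and this is optimal.

The main limitation is that Theorem 1 saves labels only. Outside the setting of Proposition 2, the condition $W(\mu_U,\mu)\le\varepsilon$ may require exponentially many unlabeled points, and we do not know whether another method can use polynomially many. We give no efficient algorithm. The constant $\Gamma$ is also very large: for $p=\infty$ and $\sigma L=1$, its best value lies between $\exp(c\varepsilon^{-2})$ and $\exp(C\varepsilon^{-8})$ for small $\varepsilon$.

## Appendix A. Robust Functions under a Log-Sobolev Inequality

We use three standard facts.

**(F1)** (Bakry et al., 2014, Chapter 5.) The standard Gaussian satisfies $\mathrm{LSI}(1)$. Products preserve $\mathrm{LSI}(s)$, and a $c$-Lipschitz map turns it into $\mathrm{LSI}(cs)$. The inequality implies $\operatorname{Var}f\le s^2\mathbb E|\nabla f|^2$. If $\mu$ has a density, both inequalities extend to Lipschitz functions.

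**(F2)** (Gross, 1975.) Let $\mu$ have a smooth positive density and satisfy $\mathrm{LSI}(s)$. Let $H\ge0$ be the self-adjoint operator on $L^2(\mu)$ associated with the form $\mathbb E|\nabla f|^2$. If $B\ge1$ and $e^{2t/s^2}=B$, then $\|e^{-tH}f\|_{L^2}\le\|f\|_{L^{1+1/B}}$.

**(F3)** (Guo et al., 2005.) Let $Z$ be a bounded random vector, $G$ an independent standard Gaussian, and $Y_u=\sqrt uZ+G$. The error $e(u)=\mathbb E|Z-\mathbb E[Z\mid Y_u]|^2$ is nonincreasing, and
$$I(Z;Y_u)=\frac12\int_0^ue(v)\,dv\ge\frac u2e(u).$$

In this appendix, $\mu$ has a density and satisfies $\mathrm{LSI}(s)$. We fix $0<\tau\le s$ and put
$$\Lambda=s/\tau,\qquad\alpha=\Lambda^{-2},\qquad 1/p+1/q=1.$$

### A.1 Regularization

**Lemma 1** (after Lasry & Lions, 1986). Let $p\ge2$, and let $F$ be 1-Lipschitz for $\|\cdot\|_p$. Define
$$F_-(z)=\inf_v\Big\{F(z+v)+\frac{|v|^2}{4\tau}\Big\},\qquad\tilde F(x)=\sup_v\Big\{F_-(x+v)-\frac{|v|^2}{2\tau}\Big\}.$$
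Then $|\tilde F-F|\le\tau$, $\|\nabla\tilde F\|_q\le1$, and $\nabla\tilde F$ is $(1/\tau)$-Lipschitz for the Euclidean norm. If $F$ takes values in $[0,1]$, so does $\tilde F$.

*Proof.* Infima and suprema of translates preserve the $\ell_p$-Lipschitz constant. Since $\|v\|_p\le|v|$, we have $F-\tau\le F_-\le F$ and $F_-\le\tilde F\le F_-+\tau/2$. Also $\inf F\le F_-\le\tilde F\le\sup F$.

The function $\tilde F(x)+|x|^2/(2\tau)$ is a supremum of affine functions, so it is convex. Likewise $F_-(z)-|z|^2/(4\tau)$ is concave. Therefore
$$\tilde F(x)-\frac{|x|^2}{2\tau}=\sup_z\Big\{F_-(z)-\frac{|z|^2}{4\tau}-\frac{|z-2x|^2}{4\tau}\Big\}$$
is a partial supremum of a jointly concave function, and is concave. These two convexity properties imply that $\tilde F$ has a $(1/\tau)$-Lipschitz gradient. The bound on $\|\nabla\tilde F\|_q$ follows by duality. ∎

### A.2 The Gradient Is Small outside a Few Coordinates

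**Lemma 2.** Let $p>2$. Suppose that $\|\nabla F\|_q\le1$ and that $\nabla F$ is $(1/\tau)$-Lipschitz. There is $J\subseteq[d]$ with
$$|J|\le\exp\big((2\Lambda)^{2\gamma+4}\big)\qquad\text{and}\qquad\mathbb E|\nabla_{J^c}F|^2\le\alpha.$$

*Proof.* Note that $q<2$ and $q/(2-q)=\gamma$. Set
$$\theta=(\alpha/4)^{1/(2-q)},\qquad m=\theta^{-q}=(2\Lambda)^{2\gamma},\qquad\kappa=e^{-8m\Lambda^4}.$$
Define $w_i=(|\partial_iF|-\theta)_+$, $\pi_i=\mu(w_i>0)$ and $J=\{i:\pi_i>\kappa\}$.

At each point, at most $m$ of the $w_i$ are positive. Hence $\sum_i\pi_i\le m$, and
$$|J|\le m/\kappa\le e^{16m\Lambda^4}=\exp\big((2\Lambda)^{2\gamma+4}\big). \tag{3}$$
Each $w_i$ is $(1/\tau)$-Lipschitz, and its gradient vanishes almost everywhere on $\{w_i=0\}$. Thus $\sum_i|\nabla w_i|^2\le m/\tau^2$ almost everywhere.

If $\pi_i>0$, Jensen's inequality on $\{w_i>0\}$ gives $\operatorname{Ent}(w_i^2)\ge\ln(1/\pi_i)\,\mathbb Ew_i^2$. The log-Sobolev inequality now yields
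$$\sum_{i\notin J}\mathbb Ew_i^2\le\frac{2s^2}{\ln(1/\kappa)}\cdot\frac m{\tau^2}=\frac\alpha4.$$
For the remaining part of the gradient,
$$\sum_i\min\{|\partial_iF|,\theta\}^2\le\theta^{2-q}\sum_i|\partial_iF|^q\le\frac\alpha4.$$
Since $|\partial_iF|=w_i+\min\{|\partial_iF|,\theta\}$, the inequality $(a+b)^2\le2a^2+2b^2$ completes the proof. ∎

### A.3 One Observation Predicts Most Functions

**Lemma 3.** Let $k\ge1$ and $|J|\le k$. Let $F_1,\dots,F_M:\mathbb R^d\to[0,1]$ have $(1/\tau)$-Lipschitz gradients, with $|\nabla F_a|\le1$ and $\mathbb E|\nabla_{J^c}F_a|^2\le\alpha$. There are a random vector $Y$, jointly distributed with $X\sim\mu$, and $[0,1]$-valued functions $\psi_a$ such that
$$I(X;Y)\le\tfrac52k^2\Lambda^4$$
and $\|F_a(X)-\psi_a(Y)\|_{L^2}\le5\tau$ for at least half of the indices $a$.

*Proof.* Put $\varphi=M^{-1/2}(F_1,\dots,F_M)$, $\beta^2=\alpha\tau^2/k$ and $u=k^2\Lambda^4/\tau^2$. Let $G_0$ and $G_1$ be standard Gaussians, independent of each other and of $X$. Define
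$$Y_0=X_J+\beta G_0,\qquad X'=(Y_0,X_{J^c}),\qquad Y_1=\sqrt u\,\varphi(X')+G_1,\qquad Y=(Y_0,Y_1).$$
We have $\mathbb E|X-X'|^2\le\alpha\tau^2$. Because the gradients are Lipschitz,
$$\mathbb E|\nabla_{J^c}F_a(X')|^2\le2\alpha+2\tau^{-2}\,\mathbb E|X-X'|^2\le4\alpha. \tag{4}$$

The conditional density of $Y$ given $X=x$ is
$$\rho(y\mid x)=\text{const}\cdot\exp\Big(-\frac{|y_0-x_J|^2}{2\beta^2}-\frac{|y_1-\sqrt u\,\varphi(y_0,x_{J^c})|^2}2\Big).$$
The second term does not depend on $x_J$. This is the reason for evaluating $\varphi$ at $X'$. Differentiating and using (4) gives
$$\mathbb E|\nabla_x\ln\rho(Y\mid X)|^2=\frac{|J|}{\beta^2}+\frac uM\sum_a\mathbb E|\nabla_{J^c}F_a(X')|^2\le\frac{k^2}{\alpha\tau^2}+4u\alpha.$$

Let $r_y(x)=\rho(y\mid x)/\rho(y)$, where $\rho(y)$ is the density of $Y$. For each $y$, the function $\sqrt{r_y}$ is bounded and Lipschitz. Applying the log-Sobolev inequality to it and averaging over $y$,
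$$I(X;Y)=\mathbb E\operatorname{Ent}_\mu(r_Y)\le\frac{s^2}2\Big(\frac{k^2}{\alpha\tau^2}+4u\alpha\Big)=\frac52k^2\Lambda^4=\frac52u\tau^2.$$
On the other hand, the chain rule and (F3), applied conditionally on $Y_0$, give
$$I(X;Y)\ge I(X;Y_1\mid Y_0)\ge\frac u2\,\mathbb E\big|\varphi(X')-\mathbb E[\varphi(X')\mid Y]\big|^2.$$
The last expectation is therefore at most $5\tau^2$.

Set $\psi_a(Y)=\mathbb E[F_a(X')\mid Y]$. Since $\mathbb E|\varphi(X)-\varphi(X')|^2\le\tau^2$,
$$\frac1M\sum_a\|F_a(X)-\psi_a(Y)\|_{L^2}^2\le(1+\sqrt5)^2\tau^2<\tfrac12(5\tau)^2.$$
Markov's inequality gives the claim. ∎

### A.4 From Information to Dimension

**Lemma 4.** Suppose that $\tau\le1$, that $\mu$ has a smooth positive density, and that $I(X;Y)\le I_0$ with $X\sim\mu$. Put $B=(I_0+1)/\tau^2$. There is a subspace $V\subseteq L^2(\mu)$ with $\dim V\le e^2\tau^{-2}B^{\Lambda^2}$ such that
$$\operatorname{dist}(F,V)\le3\tau+\|F(X)-\psi(Y)\|_{L^2}$$
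for every bounded Lipschitz $F$ with $|\nabla F|\le1$ and every measurable $\psi$ with values in $[0,1]$.

*Proof.* Let $r_y(x)$ be the density of the law of $(X,Y)$ with respect to $\mu\otimes P_Y$. Since $r\ln(1/r)\le1$, we have $\mathbb E(\ln r_Y(X))_+\le I_0+1$. Hence $\mathbb P(r_Y(X)>e^B)\le\tau^2$.

Put $\bar r_y=r_y\mathbf 1\{r_y\le e^B\}$, and define $Q:L^2(P_Y)\to L^2(\mu)$ by
$$Q\psi=\int\psi(y)\,\bar r_y\,dP_Y(y).$$
For $\psi$ with values in $[0,1]$, the difference $\mathbb E[\psi(Y)\mid X]-Q\psi(X)$ lies in $[0,1]$ and has mean at most $\tau^2$. Its $L^2$ norm is thus at most $\tau$. By Jensen's inequality,
$$\|F-Q\psi\|_{L^2}\le\tau+\|F(X)-\psi(Y)\|_{L^2}.$$

Let $\Pi$ be the spectral projection of $H$ onto $[0,\tau^{-2}]$. Then $\|F-\Pi F\|_{L^2}^2\le\tau^2\,\mathbb E|\nabla F|^2\le\tau^2$, so
$$\|F-\Pi Q\psi\|_{L^2}\le2\tau+\|F(X)-\psi(Y)\|_{L^2}. \tag{5}$$

Choose $t$ with $e^{2t/s^2}=B$. We have $\int\bar r_y^{\,1+1/B}d\mu\le e\int r_y\,d\mu=e$. The spectral theorem and (F2) give
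$$\|\Pi\bar r_y\|_{L^2}^2\le e^{2t/\tau^2}\|e^{-tH}\bar r_y\|_{L^2}^2\le e^2B^{\Lambda^2}.$$
Integrating over $y$ bounds the squared Hilbert–Schmidt norm of $\Pi Q$ by $e^2B^{\Lambda^2}$. Thus at most $e^2\tau^{-2}B^{\Lambda^2}$ singular values of $\Pi Q$ exceed $\tau$. Let $V$ be spanned by the corresponding left singular vectors. Then $\operatorname{dist}(\Pi Q\psi,V)\le\tau\|\psi\|_{L^2}\le\tau$, and (5) finishes the proof. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Rescale the inputs by $L$. The functions become 1-Lipschitz, and $\mu$ satisfies $\mathrm{LSI}(s)$ with $s=\max\{1,\sigma L\}$. Take $\tau=\varepsilon/21$, so that $\Lambda\ge1/\tau\ge21$.

Fix a finite $\varepsilon$-separated subset of $\mathcal L$. By (F1), the law of
$$X_t=\frac s{\sqrt{s^2+t}}\,(X+\sqrt t\,G) \tag{6}$$
satisfies $\mathrm{LSI}(s)$. It has a smooth positive density, and $X_t\to X$ in $L^2$ as $t\to0$. We may therefore assume that $\mu$ has such a density and that the family is $20\tau$-separated.

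Regularize each member by Lemma 1. If $p>2$, assign it the set $J$ from Lemma 2 and put $k=\exp((2\Lambda)^{2\gamma+4})$. At most $(d+1)^k$ sets occur. If $p=2$, assign $J=[d]$ to every member and put $k=d$.

Consider the $M$ members with a given $J$. Apply Lemma 3 to their regularizations, and then apply Lemma 4, in which $B\le4k^2\Lambda^6$. At least $M/2$ of the original functions lie within $\tau+3\tau+5\tau=9\tau$ of a subspace $V$ with
$$\dim V\le e^2\Lambda^2(4k^2\Lambda^6)^{\Lambda^2}.$$
Their projections onto $V$ lie in its unit ball and are $2\tau$-separated. Comparing volumes gives $M/2\le(1+1/\tau)^{\dim V}$, so
$$\ln M\le\ln2+e^2\Lambda^3(4k^2\Lambda^6)^{\Lambda^2}. \tag{7}$$
This proves the case $p=2$.

For $p>2$, we have $\ln k\ge(2\Lambda)^6$, so the last term of (7) is at most $k^{3\Lambda^2}$. Since $\Gamma=k^{4\Lambda^2}$, summing over $J$ gives
$$\ln\mathcal M(\varepsilon,\mu)\le k\ln(d+1)+\ln2+k^{3\Lambda^2}\le\Gamma\ln(d+1).\qquad∎$$

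*Proof of Corollary 1.* Take $s=\sigma$. The approximation (6) preserves the symmetry, so we may assume that $\mu$ has a density. Put $\Lambda=(\ln d)^{1/6}/2$. The claim is that $\operatorname{Var}F\le4s^2/\Lambda^2$, which follows from (F1) if $\Lambda<1$.

Otherwise put $\tau=s/\Lambda$ and apply the proof of Lemma 2 to $\tilde F$. This function has the symmetries of $F$, so all the $\pi_i$ are equal. The right side of (3) equals $d$, whence $\pi_i\le m/d\le\kappa$ and $J=\varnothing$. By (F1), $\operatorname{Var}\tilde F\le s^2\alpha=\tau^2$. Since $|F-\tilde F|\le\tau$, we obtain $\operatorname{Var}F\le4\tau^2$. ∎

## Appendix C. Proof of Theorem 1

Condition on $U$. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta/2$,
$$|R(g)-R_S(g)|\le\Delta\qquad\text{for all }g\in\mathcal G. \tag{8}$$
Now condition also on $S$ and on the randomness of $\mathcal A$. With probability at least $1-\delta/2$,
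$$\Big|\,\|\mathcal A_S-g\|_{L^1(\mu)}-\frac1n\sum_{x\in U'}|\mathcal A_S(x)-g(x)|\,\Big|\le\Delta\qquad\text{for all }g\in\mathcal G. \tag{9}$$
Since $|R(h)-R(g)|\le\|h-g\|_{L^1(\mu)}$, these two events imply (1).

Suppose that $W(\mu_U,\mu)\le\varepsilon$. For $h,h'\in\mathcal L$, the values of $|h-h'|$ at $x$ and $x'$ differ by at most $2\min\{1,L\|x-x'\|_p\}$. Hence, for any distributions $\nu$ and $\nu'$,
$$\big|\,\|h-h'\|_{L^1(\nu)}-\|h-h'\|_{L^1(\nu')}\big|\le2W(\nu,\nu'). \tag{10}$$

Let $\nu$ be the mixture from Definition 3. For each component, choose a maximal $\varepsilon$-separated subset of $\mathcal L$ in its $L^2$ norm. Assign to each $h\in\mathcal L$ the tuple of its nearest members in these subsets. By Theorem 2, there are at most $(d+1)^{\Gamma T_\mu}$ tuples.

Two functions with the same tuple are at distance less than $2\varepsilon$ in $L^1(\nu)$. Two applications of (10) put them at distance less than $6\varepsilon$ in $L^1(\mu_U)$. Thus distinct members of $\mathcal G$ have distinct tuples, which proves the first part of (2).

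By (10), $\mathcal G$ is an $8\varepsilon$-cover of $\mathcal L$ in $L^1(\mu)$. Together with (9), this proves the second part of (2). Together with (8), it proves the bound on $R(\hat g)$. ∎

## Appendix D. Proof of Proposition 2

Rescale and choose $s,\tau,k$ as in Appendix B. Given $F\in\mathcal L$, take $\tilde F$ and $J$ from Lemmas 1 and 2. Partition the rescaled cube by a fixed grid of side at most $\tau\sqrt{\alpha/k}$ in the coordinates of $J$. Obtain $X'$ from $X$ by replacing $X_J$ with the center of its grid cell.

Then $|X-X'|^2\le\alpha\tau^2$, so (4) holds for $\tilde F$. On each cell, $\tilde F(X')$ is a function of $X_{J^c}$ alone. The assumed inequality on boxes therefore gives
$$\mathbb E\operatorname{Var}\big(\tilde F(X')\mid\text{cell}\big)\le4\alpha s^2=4\tau^2.$$
Thus $F$ is within $\tau+\tau+2\tau$ in $L^2(\mu)$ of a $[0,1]$-valued function that is constant on cells. Rounding its values down to multiples of $\tau$ adds at most $\tau$, and $5\tau\le\varepsilon$.

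Let $\mathcal G$ consist of all such rounded functions. There are at most $(d+1)^k$ choices of $J$. For each choice, the numbers of cells and of rounded functions are bounded independently of $d$. ∎

## Appendix E. Proof of Theorem 3

Since $\|\cdot\|_\infty\le\|\cdot\|_p$, it suffices to construct $\ell_\infty$-Lipschitz functions. A $[0,1]$-valued Lipschitz function on a subset extends to $\mathbb R^d$ with the same constant and range.

**(a)** Let $X=(c,Z)$, where $c$ is uniform on $[T]$ and $Z\sim N(0,I_{d-1})$ is independent of $c$. Draw $j(1),\dots,j(T)$ independently and uniformly from $[d-1]$, and set $y=\mathbf 1\{Z_{j(c)}>0\}$. The predictor $\operatorname{clip}(\frac12+Z_{j(c)})$ is 1-Lipschitz on the support. Its risk is $\mathbb E(\frac12-|Z_1|)_+<0.1$.

Take a test point in component $c$, and let $n_c$ be the number of training points in that component. The posterior of $j(c)$ is uniform on the set $A$ of consistent indices. Given $n_c$, we have $|A|-1\sim\mathrm{Bin}(d-2,2^{-n_c})$, so
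$$\mathbb E[\,1/|A|\mid n_c]\le2^{n_c}/(d-1).$$
The signs of the test coordinates are independent, so the Bayes risk is at least $\frac12-\frac12\mathbb E|A|^{-1/2}$. By Markov's inequality, $n_c\le\frac12\log_2(d-1)$ with probability at least $0.9$. Hence $\mathbb E|A|^{-1/2}\le0.1+(d-1)^{-1/4}\le0.2$, and the Bayes risk is at least $0.4$.

**(b)** Let $\theta_1,\dots,\theta_m$ be uniform on $\mathbb R/2\pi\mathbb Z$, and let $Z_1,\dots,Z_m$ be standard Gaussian, all independent. Put $\theta_0=0$. For $a\in\{0,1\}^m$ and $b\in\mathbb R$, define
$$X=\Big(Z_j,\ e^{2\mathrm i\theta_j},\ e^{\mathrm i(\theta_j-\theta_{j-1}+\pi a_j\operatorname{clip}(Z_j-b))}\Big)_{j\le m}\in\mathbb R^{5m}.$$
A uniform angle is a Lipschitz image of a Gaussian, and each variable enters a bounded number of coordinates with bounded derivative. By (F1), the law of $X$ satisfies $\mathrm{LSI}(\sigma)$ with an absolute $\sigma$.

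*A robust function.* Consider two values of $X$ at $\ell_\infty$-distance $r\le0.3$, and let $\omega_j$ be the differences of their angles. Angular distance is at most $\pi/2$ times chordal distance, and $\pi\sqrt2/2<3$. Hence, modulo $2\pi$, each $\omega_j$ is within $1.5r$ of $\{0,\pi\}$, and $|\omega_j-\omega_{j-1}|\le3r+\pi r\le7r$. Since $\omega_0=0$ and $10r<\pi$, induction shows that every $\omega_j$ is within $1.5r$ of $0$. Thus $h=(1+\cos\theta_m)/2$ is a function of $X$. It is 4-Lipschitz, because for $r>0.3$ its values differ by at most $1\le4r$.

*Distance from juntas.* Let $|J|<m$. For some $j$, the set $J$ omits both coordinates of the third entry of block $j$. Adding $\pi$ to $\theta_j,\dots,\theta_m$ preserves the law and leaves $X_J$ unchanged, while replacing $h$ by $1-h$. Therefore $\mathbb E[h\mid X_J]=1/2$. As $\operatorname{Var}h=1/8$, the first claim follows.

*Number of examples.* For large $m$, choose $b$ with $\mathbb P(Z_1>b+1)=10/m$. Then $\zeta:=\mathbb P(Z_1>b)=m^{-1+o(1)}$. Draw $a$ uniformly and set $y=\mathbf 1\{\cos\theta_m>0\}$. The risk of $h$ is $(1-2/\pi)/2<0.2$.

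Suppose that the learner receives at most $1/(100\zeta)$ examples. With probability at least $1-e^{-10}$, the test point has $Z_j>b+1$ for some $j$. Take the first such $j$. With conditional probability at least $0.99$, no training example has $Z_j>b$.

On this event, flip $a_j$ and add $\pi$ to the test angles $\theta_j,\dots,\theta_m$. This operation preserves the joint law, the training data and the test input, and it flips the test label. The learner's expected risk is therefore at least $0.49$, and its excess risk exceeds $1/4$ for some $a$. Finally, $1/(100\zeta)=d^{1-o(1)}$.

**(c)** Let $y\equiv1$ and $\mathcal A_S(x)=(1-4\min_i\|x-x_i\|_\infty)_+$. This predictor has training loss zero and vanishes outside a set of volume at most $n2^{-d}$.

**(d)** Let $\mu$ be uniform on the union of the $d$ segments $[0,1]e_i$. The bound $(f(te_i)-f(0))^2\le\int_0^1\partial_if(ve_i)^2\,dv$ gives $\operatorname{Var}f\le\mathbb E|\nabla f|^2$.

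By the Varshamov–Gilbert bound, there are at least $e^{d/8}$ sets $A\subseteq[d]$ whose pairwise symmetric differences have size at least $d/4$. Put $h_A(x)=\operatorname{clip}(\max_{i\in A}x_i)$, with $h_\varnothing=0$. These functions are 1-Lipschitz, and
$$\|h_A-h_{A'}\|_{L^2}\ge\|h_A-h_{A'}\|_{L^1}=\frac{|A\triangle A'|}{2d}\ge\frac18.$$

**(e)** Use the same sets with $h_A(x)=\operatorname{clip}(\max_{i\in A}x_i-b)$, where $\mathbb P(Z_1>b)=1/d$. Then $1\le b\le\sqrt{2\ln d}$, and the Gaussian tail estimates give $\mathbb P(Z_1>b+1/b)\ge c_1/d$ for an absolute $c_1>0$.

Consider the event that some coordinate in $A\triangle A'$ exceeds $b+1/b$ while all other coordinates are at most $b$. Its probability is at least $\frac d4\cdot\frac{c_1}d(1-1/d)^{d-1}\ge c_1/(4e)$. On this event, $|h_A-h_{A'}|\ge1/b$. The family is therefore $c/\sqrt{\ln d}$-separated. ∎
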